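# Sharp Complexity Bounds for Conical Bisection in Optimizing over Weakly Efficient Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many cones the conical branch and bound algorithm needs to minimize a continuous function $f$ over the weakly efficient set of a multiple objective program. The number $k\ge3$ of objectives is fixed, the feasible set is compact, the outcome set is $\mathbb R^k_+$-convex, and weak efficiency is required up to a relative tolerance $\varepsilon$. We construct a bisection rule, independent of $f$, with which the algorithm stops after $O(\varepsilon^{-(k-1)/2})$ iterations. This order is optimal. On every problem, the same rule reaches any prescribed lower bound, or stops, within $2^{O(\omega_k(L))}$ times the size of the smallest family of cones that proves the bound. Here $L=\log(1/\varepsilon)$, and $\omega_k(L)$ equals $L^{(k-1)/(k+1)}$ for odd $k$ and $L^{(k-2)/k}(\log L)^{2/k}$ for even $k$. Up to the constant in the exponent, this factor is optimal among all radial subdivision rules that are independent of $f$. For $k\ge4$, even radial rules with full knowledge of the problem can lose a factor $2^{\Omega(\omega_{k-2}(L))}$.

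**Key words:** Multiple objective programming, Optimizing over efficient sets, Conical algorithm, Bisection, Complexity

## 1. Introduction

Consider the multiple objective program

$$\max\ c_i(x)\ (i=1,\dots,k),\quad\text{s.t. }x\in X,\tag{MOP}$$

where $X\subset\mathbb R^n$ is nonempty and compact and $c=(c_1,\dots,c_k)$ is continuous. A point $x\in X$ is *weakly efficient* if no $y\in X$ satisfies $c(y)>c(x)$. It is *efficient* if no $y\in X$ satisfies $c(y)\ge c(x)$, $c(y)\ne c(x)$. We write $W_X$ and $E_X$ for the two sets. Given a continuous function $f$ on $X$, we study the problem

$$f^*=\min\{f(x):x\in W_X\}.\tag{P}$$

Problems of this type go back to Philip [14] and Benson [4]. They are nonconvex even for linear data.

Thoai [17], extending [8], solves (P) by a conical algorithm in the outcome space $\mathbb R^k$, assuming that $c(X)-\mathbb R^k_+$ is convex. For general $k$ he proves convergence under exhaustive partitions. For $k=2$ he gives a rule that follows the shape of the efficient frontier and needs no exhaustiveness. This leaves open how cones should be divided when $k\ge3$, and how many cones are needed.

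For $k=2$ the partition is that of the chord algorithm. Its $O(\varepsilon^{-1/2})$ rate was proved by Rote [16], and its performance relative to the best approximation of a given curve was determined in [6]. In higher dimension, $O(\varepsilon^{-(k-1)/2})$ facets [7], vertices [5], or even faces of all dimensions [2] suffice to approximate a convex body. Sandwich algorithms attain optimal rates under regularity assumptions [10]. These constructions do not produce a tree of bisections. Such a tree, with the optimal rate, was obtained by Mirebeau and Cohen [13] for smooth strictly convex functions of two variables, which corresponds to $k=3$.

The purpose of this paper is to give matching upper and lower bounds for every fixed $k\ge3$, under Thoai's convexity assumption and without smoothness. Logarithms are to base 2. For $k\ge1$ and $L\ge2$ put

$$J_k=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad b_k(L)=\begin{cases}1,&k\text{ odd},\\ \log L,&k\text{ even},\end{cases}\qquad \omega_k(L)=\big(L^{J_k}b_k(L)\big)^{1/(J_k+1)}.\tag{1}$$

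Thus $\omega_3=L^{1/2}$, $\omega_4=(L\log L)^{1/2}$ and $\omega_5=L^{2/3}$. With $L=\log(1/\varepsilon)$, the results are as follows.

- One bisection rule, independent of $f$, has the optimal worst case $O(\varepsilon^{-(k-1)/2})$ and is within a factor $2^{O(\omega_k(L))}$ of the smallest certificate on every problem (Theorem 1).
- Every radial rule independent of $f$ loses a factor $2^{\Omega(\omega_k(L))}$ on some problem. Hence the exponent, including its dependence on the parity of $k$, has the exact order (Theorem 2).
- For $k\ge4$, every radial rule whatsoever loses a factor $2^{\Omega(\omega_{k-2}(L))}$ on some problem. A polylogarithmic factor is therefore impossible for $k\ge5$ (Theorem 2).

We count cones and treat the bounding subproblems as exactly solvable. The constants depend only on $k$, but they are large.

In Section 2 we restate the algorithm in terms of interpolation of a convex function. The rule is constructed and analyzed in Section 3. Section 4 contains the lower bounds, and the last section gives some consequences and limitations.

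## 2. Formulation as an interpolation problem

Throughout, $k\ge3$, $d=k-1$, $0<\varepsilon\le1/4$ and $\eta=\varepsilon/k$. The letters $C$ and $\kappa$ denote large and small positive constants that depend only on $k$ and may change from line to line. The volume of a set $A$ is $|A|$. We assume

$$G=c(X)-\mathbb R^k_+\ \text{is convex},\qquad c\ge0\text{ on }X,\qquad \max_Xc_i=1\quad(i=1,\dots,k).\tag{A}$$

The first condition holds if $X$ is convex and the $c_i$ are concave. The other two are obtained by shifting and scaling the objectives.

Let $\gamma(z)=\inf\{t>0:z\in tG\}$ be the gauge of $G$. Since $G$ contains the unit vectors $e^i$, we have $\max_iz_i\le\gamma(z)\le\|z\|_1$. A point $x\in X$ is weakly efficient if and only if $\gamma(c(x))=1$.

We call $x\in X$ *$\varepsilon$-efficient* if $\gamma(c(x))\ge1/(1+\varepsilon)$. Equivalently, no $y\in X$ satisfies $c(y)>(1+\varepsilon)c(x)$. An *$\varepsilon$-solution* of (P) is an $\varepsilon$-efficient point with $f(x)\le f^*$. As $\varepsilon\to0$, every cluster point of $\varepsilon$-solutions solves (P).

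Let $S^0=[e^1,\dots,e^k]$. We identify its affine hull isometrically with $\mathbb R^d$ and write $g$ for the restriction of $\gamma$ to this hull. Then $g$ is convex and $\sqrt k$-Lipschitz on $\mathbb R^d$, and $1/k\le g\le1$ on $S^0$.

By a simplex we mean a $d$-dimensional simplex. Each simplex $S\subset S^0$ generates a cone $K(S)$ with apex $0$. Let $\ell_S$ be the linear function that agrees with $\gamma$ on the edges of $K(S)$. The lower bound of [17, Proposition 5] is

$$\mu(S)=\min\{f(x):x\in X,\ c(x)\in K(S),\ \ell_S(c(x))\ge1\},\tag{2}$$

with $\min\emptyset=+\infty$. On $S$, the function $\psi_S=\ell_S-g\ge0$ is the error of linear interpolation. We put $\operatorname{gap}(S)=\max_S\psi_S$.

**PROPOSITION 1.** *(i) If $T\subset S$, then $\psi_T\le\psi_S$ on $T$ and $\mu(T)\ge\mu(S)$.*

*(ii) Every family of simplices covering $S^0$ has a member with $\mu(S)\le f^*$.*

*(iii) If $\operatorname{gap}(S)\le\eta$, then every feasible point of (2) is $\varepsilon$-efficient.*

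*Proof.* (i) We have $\ell_T\le\ell_S$ at the vertices of $T$, hence on $K(T)$. (ii) Since $\ell_S\ge\gamma$ on $K(S)$, an optimal solution of (P) is feasible in (2) for some member. (iii) We have $\ell_S\le g+\eta\le(1+\varepsilon)g$ on $S$. □

Let $s^*\in S$ be a point other than a vertex. The *radial subdivision* of $S$ at $s^*$ has one child for each vertex at which $s^*$ has a positive barycentric coordinate. The child is obtained by replacing that vertex by $s^*$. If $s^*$ lies on an edge, not necessarily at its midpoint, we speak of a *bisection*.

A *radial rule* assigns to a problem and a tolerance a finite or infinite tree of radial subdivisions, with root $S^0$, whose leaves have gap at most $\eta$. Any adaptive choice of subdivision points gives such a tree, after an arbitrary completion of the part that is never visited. A *bisection rule* uses only bisections. A rule is *independent of $f$* if the tree is determined by $X$, $c$ and $\varepsilon$. Longest edge bisection and the biobjective rule of [17] do not use $f$.

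**Conical Algorithm.** Start with the partition $\{S^0\}$. In each iteration, select a member $S$ with least $\mu(S)$ and an optimal solution $x$ of (2). If $x$ is $\varepsilon$-efficient, stop. Otherwise replace $S$ by its children.

By Proposition 1, the output is an $\varepsilon$-solution. We omit upper bounds and deletion, since no simplex with $\mu(S)>f^*$ is ever selected.

For $\alpha\in\mathbb R\cup\{+\infty\}$ define two numbers:

- $\mathrm{ITER}(\alpha)$ is the number of simplices with $\mu(S)<\alpha$ that the algorithm divides.
- $\mathrm{OPT}(\alpha)$ is the least number of simplices $R\subset S^0$ that cover $S^0$ and each satisfy $\mu(R)\ge\alpha$ or $\operatorname{gap}(R)\le\eta$.

After $\mathrm{ITER}(\alpha)$ divisions, the algorithm stops or has a lower bound of at least $\alpha$. For $\alpha>f^*$, $\mathrm{ITER}(\alpha)$ is the total number of divisions. The cover in the second definition, which we call a *certificate*, may overlap and need not come from a tree. Every method that proves $f^*\ge\alpha$ by the bounds (2) uses at least $\mathrm{OPT}(\alpha)$ cones.

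## 3. Conical algorithm with an optimal bisection rule

We first describe the basic operations and then assemble the rule. We write $J$, $b$, $\omega$ for $J_k$, $b_k$, $\omega_k$.

### 3.1. SLICING A SIMPLEX

To *cut* a simplex by a hyperplane, we repeatedly take a piece having an edge with ends strictly on opposite sides, and bisect it at the crossing point. Each child has fewer vertices off the hyperplane than its parent. So we obtain at most $2^k$ pieces, each on one side, and all new vertices lie in the hyperplane.

With many parallel hyperplanes, the order of the cuts matters. Let $\lambda$ be a nonconstant affine function, called the *height*. The sets $\{j\le\lambda\le j+1\}$, $j\in\mathbb Z$, are called *slabs*.

**PROPOSITION 2.** *Let $H\ge2$ be an integer, and let $\lambda$ vary by at most $2^H$ on $S$. Then bisections can divide $S$ into simplices, each contained in a slab, with at most $2^{C\omega_{k-2}(H)}$ simplices in each slab.*

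*Proof.* Call a simplex *two-level* if its vertices have just two heights, both integers. Its *thickness* is the difference of these heights. Its *rank* is the smaller of the numbers of top and bottom vertices.

Cut $S$ at the heights $\lfloor\lambda(s)\rfloor$ and $\lceil\lambda(s)\rceil$ for all its vertices $s$. This gives at most $C$ pieces, each of which lies in a slab or is two-level. It therefore suffices to treat two-level simplices.

Let $t_j(l)$ be the least number of pieces per slab that can be guaranteed for two-level simplices of rank at most $j$ and thickness at most $2^l$. Put $t_0=0$, put $t_j(l)=1$ for $j\ge1$ and $l\le0$, and write $t=t_{\lfloor k/2\rfloor}$.

Suppose a two-level simplex is cut at an intermediate integer height. All pieces are two-level. In each bisection, one child loses a top vertex and the other loses a bottom vertex. Hence exactly one piece keeps all top vertices, and every other piece above the cut has fewer top vertices. The same holds below the cut.

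Now let the rank be at most $j$. By symmetry we may assume that there are at most $j$ top vertices. For an integer $a\ge0$, cut at distance $w=\max(1,2^{l-a})$ above the bottom. Repeat with the piece that keeps all top vertices, until its thickness is at most $w$. This takes at most $2^a$ cuts. It leaves at most $2^k$ pieces in each layer of thickness $w$, and at most $2^{k+a}$ further pieces of rank at most $j-1$. Thus

$$t_j(l)\le2^kt(l-a)+2^{k+a}t_{j-1}(l).$$

In particular $t_1\le2^k$.

If $k$ is odd, then $t=t_J$. If $k$ is even, a simplex of rank $J+1$ has exactly $J+1$ top and $J+1$ bottom vertices. A cut at a middle integer height leaves only one piece of rank $J+1$ on each side. So $t(l)\le t(l-1)+2^kt_J(l)$, and hence $t(l)\le2^k(H+1)t_J(l)$ for $l\le H$.

In both cases there is a power of two $\Gamma\ge4^k$, with $\log\Gamma\le Cb(H)$, such that

$$t_j(l)\le\Gamma t_J(l-a)+\Gamma2^at_{j-1}(l)\qquad(2\le j\le J,\ 1\le l\le H).\tag{3}$$

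Fix an integer $m\ge1$. Put $P_J=1$, and for $j=J,\dots,2$ put

$$a_j=m\log(\Gamma^2P_j),\qquad P_{j-1}=\Gamma2^{a_j}P_j.$$

Successive use of (3) with $a=a_j$ gives

$$t_J(l)\le\Gamma P_1+\sum_{j=2}^J\Gamma P_j\,t_J(l-a_j).$$

We claim that $t_J(l)\le2\Gamma P_12^{l/m}$ for $-\log P_1\le l\le H$. This is clear for $l\le0$. For $l\ge1$ it follows by induction, because $a_j\le\log P_1$ and

$$\sum_{j=2}^J\Gamma P_j2^{-a_j/m}=\frac{J-1}\Gamma\le\frac12.$$

Finally, $\log(\Gamma P_{j-1})\le4m\log(\Gamma P_j)$. Therefore

$$\log t(H)\le C\big(b(H)m^{J-1}+H/m\big).$$

The choice $m=\lceil(H/b(H))^{1/J}\rceil$ proves the assertion. □

A *grid* is the tiling of $\mathbb R^d$ by translates of a parallelotope, called boxes, that is determined by $d$ families of slabs. Suppose that $S$ extends over at most $2^H$ box widths in each family. Applying Proposition 2 to the families in turn, we *cut $S$ along the grid*. Each piece then lies in a box, and each box contains at most

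$$\tau(H)=2^{C\omega_{k-2}(H)}=2^{o(H)}\tag{4}$$

pieces.

### 3.2. UNIFORM REFINEMENT

For the sharp worst case we cannot afford the factor (4) everywhere. The next result confines it to a small part of the simplex.

**PROPOSITION 3.** *Let $\operatorname{diam}S\le D$, where $D\ge1$. Bisections can divide $S$ into simplices of diameter at most 1, each called regular or irregular, such that:*

*(i) every regular simplex has volume at least $\kappa$;*

*(ii) there are at most $CD^{d-7/8}$ irregular simplices, and each unit ball meets at most $CD^{1/8}$ of them.*

*Proof.* We use the following fact [12]: $d$ rounds of suitable midpoint bisections divide the simplex $\{1\ge y_1\ge\dots\ge y_d\ge0\}$ into $2^d$ congruent copies of itself at half scale. By an affine map, any simplex $T$ can therefore be divided by bisections into $2^{jd}$ simplices of equal volume and diameter at most $C2^{-j}\operatorname{diam}T$.

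Let $r=2^H$ be a large constant, and let $N\ge0$ be the least integer with $r^N\ge D$. Declare $S$ *active of size $r^N$*. An active simplex $T$ of size $\sigma\ge r$ has diameter at most $\sigma$ and is treated as follows.

If $|T|\ge\sigma^d/r$, use the fact above with the least $j$ for which $C2^{-j}\sigma\le1$. The pieces have volume at least $\kappa/r$ and are declared regular.

Otherwise cut $T$ along a grid of cubes of diameter $\sigma/r$, and declare the pieces active of size $\sigma/r$. By Steiner's formula, the $(\sigma/r)$-neighbourhood of $T$ has volume at most $C\sigma^d/r$. So $T$ meets at most $Cr^{d-1}$ cubes.

The active simplices of size 1 are declared irregular. From one size to the next, the number of active simplices grows by a factor at most $Cr^{d-1}\tau(H+d)$. The largest number of active simplices of size $\sigma$ that meet a ball of radius $\sigma$ grows by a factor at most $C\tau(H+d)$. By (4) we can fix $H$, depending only on $k$, so that $C\tau(H+d)\le r^{1/8}$. Both assertions follow. □

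### 3.3. REGIONS ON WHICH THE GAUGE IS ALMOST AFFINE

Let $U\subset\mathbb R^d$ be a convex body symmetric about $0$, and let $\delta>0$. Put

$$\Delta(y,h)=g(y+h)+g(y-h)-2g(y),$$

$$B(y,U,\delta)=\{h\in U:\Delta(y,h)\le\delta\},\qquad M(y,U,\delta)=y+\tfrac18B(y,U,\delta).$$

We omit $U$ and $\delta$ when they are fixed. The sets $M(y)$, called *regions*, are a functional form of Macbeath regions [11]. Their covering properties are well known [3], and hierarchies of such regions are used in [1].

The set $B(y,U,\delta)$ is a symmetric convex body and increases with $U$ and $\delta$. Convexity gives

$$B(y,tU,t\delta)\subset tB(y,U,\delta)\qquad(t\ge1).\tag{5}$$

If $a$ is an affine function supporting $g$ at $y$, then

$$0\le(g-a)(y+h)\le\Delta(y,h).\tag{6}$$

**PROPOSITION 4.** *(i) A simplex contained in $y+B(y)$ has gap at most $\delta$.*

*(ii) If $s\in M(y)$, then $\frac14B(y)\subset B(s)\subset4B(y)$. Hence $B(s)\subset16B(y)$ whenever $M(s)$ meets $M(y)$.*

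*(iii) A compact set $A$ can be covered by at most $C\int_{A+U/8}|B(y)|^{-1}dy$ regions.*

*Proof.* Part (i) follows from (6).

(ii) Let $s\in y+\frac12B(y)$. By (6), $\Delta(s,h)\le2\delta$ for $h\in\frac12B(y)$, so $\frac14B(y)\subset B(s)$. If $s\in M(y)$, it follows that $y\in s+\frac12B(s)$, and the roles of $s$ and $y$ can be exchanged.

(iii) Take a maximal disjoint family of sets $y+\frac1{136}B(y)$ with $y\in A$. By (ii), each contributes at least $\kappa$ to the integral. By maximality and (ii), the corresponding sets $y+\frac{17}{136}B(y)=M(y)$ cover $A$. □

The next estimate is an integral counterpart of the volume-sensitive count of Macbeath regions in [2]. Its proof uses the logarithmic Laplace transform in the manner of Klartag [9].

**PROPOSITION 5.** *Let $W$ be a symmetric convex body, let $\Lambda\ge64d^2$, and suppose that $\Delta(y^0,h)\le\Lambda\delta$ for all $h\in W$. Put $V=\Lambda^{-1/2}W$ and*

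$$F_1(y)=1+\max_{h\in2V}\frac{\Delta(y,h)}\delta,\qquad F_2(y)=\frac{|V|}{|B(y,V,\delta)|}\ge1.$$

*Then $\int_{y^0+W/2}(F_1+F_2^2)\,dy\le C|W|$.*

*Proof.* Only the convexity of $g$ is used. By John's theorem and an affine change of variables, we may assume that $y^0=0$ and that $W$ lies between the balls of radii $1$ and $\sqrt d$. Subtracting an affine function and dividing by $\delta$, we may also assume that $\delta=1$ and $0\le g\le\Lambda$ on $W$. Then $g$ is $4\Lambda$-Lipschitz on $\frac34W$.

Let $h^1,\dots,h^d$ be the coordinate vectors of length $\sigma=2d\Lambda^{-1/2}\le1/4$. Since $2V\subset\operatorname{conv}\{\pm h^i\}$, we have $F_1(y)\le1+\sum_i\Delta(y,h^i)$. The integral of $\Delta(y,h^i)$ over a chord of $W/2$ parallel to $h^i$ telescopes and is at most $2\sigma^2\cdot4\Lambda\le C$. This proves the bound for $F_1$.

For $F_2$, let $u(y)=g(y)+\Lambda\|y\|^2$. Its conjugate $u^*$ is finite and superlinear, so

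$$\varphi(y)=\log_e\int\exp\big(\langle\xi,y\rangle-u^*(\xi)\big)\,d\xi$$

is smooth and strictly convex. Its gradient and Hessian are the mean and covariance of the probability density proportional to $e^{-E}$, where

$$E(\xi)=u^*(\xi)+u(y)-\langle\xi,y\rangle\ge0.$$

Fix $y\in W/2$ and $\xi^0\in\partial u(y)$, so that $E(\xi^0)=0$. Put $Q=\{E\le1\}$. By convexity, $\{E\le t\}\subset\xi^0+t(Q-\xi^0)$ for $t\ge1$. Hence $\kappa|Q|\le\int e^{-E}\le C|Q|$, the density is at least $\kappa/|Q|$ on $Q$, and its mean has norm at most $C\max_Q\|\xi\|$.

For $\xi\in Q$ and $\|h\|\le1/2$ we have $\langle\xi,h\rangle\le u(y+h)-u(y)+1\le C\Lambda$. Thus

$$\|\nabla\varphi(y)\|\le C\Lambda.\tag{7}$$

Let $h\notin B(y,V,1)$, and write $\tilde u(h)=u(y+h)-u(y)-\langle\xi^0,h\rangle\ge0$. Then

$$\tilde u(h)+\tilde u(-h)=\Delta(y,h)+2\Lambda\|h\|^2>1.$$

After a change of sign we may assume $\tilde u(h)\ge1/2$. The set $Q$ is the 1-subdifferential of $u$ at $y$, and the formula for its support function [15, Section 23] gives

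$$\max_{\xi\in Q}\langle\xi-\xi^0,h\rangle=\inf_{t>0}\frac{\tilde u(th)+1}t\ge\frac12.$$

By John's theorem, $Q$ contains an ellipsoid of volume at least $\kappa|Q|$ on which $\langle\cdot,h\rangle$ varies by at least $1/(2d)$. Therefore the variance $h^T\nabla^2\varphi(y)h$ is at least $\kappa$.

Consequently the ellipsoid $\{h:h^T\nabla^2\varphi(y)h<\kappa\}$ lies in $B(y,V,1)$, and so

$$F_2(y)^2\le C\Lambda^{-d}\det\nabla^2\varphi(y).$$

Since $\nabla\varphi$ is injective, (7) yields $\int_{W/2}\det\nabla^2\varphi\le C\Lambda^d$. □

From now on $U_0$ is the Euclidean ball of radius 12. Then $S^0-S^0\subset U_0/8$, and $\Delta(y,h)\le24\sqrt k$ for $h\in U_0$. The following proposition adapts the usual dyadic covering of a simplex (cf. [3]).

**PROPOSITION 6.** *For every simplex $R\subset S^0$ and every $\delta\ge\eta$, the set $A=\{y\in R:\psi_R(y)\le\delta\}$ can be covered by $C\log^k(1/\eta)$ regions $M(y,U_0,\delta)$.*

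*Proof.* Let $r^j$ be the vertices of $R$ and $\beta_j$ the barycentric coordinates. Let $y\in A$, and suppose that

$$|\beta_j(y+h)-\beta_j(y)|\le\beta_j(y)+\eta\qquad(j=1,\dots,k).\tag{8}$$

Then $\|h\|\le C$. The points $y^\pm=(y\pm h+\eta\sum_jr^j)/(1+k\eta)$ belong to $R$ and are within $C\eta$ of $y\pm h$. Since $0\le\ell_R\le1$ on $R$,

$$g(y+h)+g(y-h)\le\ell_R(y^+)+\ell_R(y^-)+C\eta\le2\ell_R(y)+C\eta.$$

Thus $\Delta(y,h)\le C\delta$. By (5), every $h$ satisfying (8) lies in $C\,B(y,U_0,\delta)$.

Divide $A$ into $C\log^k(1/\eta)$ classes, on each of which every $\beta_j+\eta$ varies by a factor at most $1+\kappa$. If $\kappa$ is small enough, each class lies in the region centred at any of its points. □

### 3.4. A REFINEMENT PROCEDURE

The procedure keeps the simplices smaller than the regions by a factor of about $2^H$. This allows the error to be reduced by the factor $2^H$ with a single grid.

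**Procedure** $\mathrm{Refine}(T,U,\delta,L)$.

*Input:* A simplex $T$ with $T-T\subset U/8$, an integer $L\ge2$, and a point $s\in T$ with $\Delta(s,h)\le2^L\delta$ for all $h\in U$.

*Initialization:* Set $H=\lceil\omega(L)\rceil+2$, $I=\lceil L/H\rceil$ and $\rho=2^{-H-3}$. Set $\delta_i=2^{H(I-i)}\delta$, and write $B_i$, $M_i$ for the sets with parameters $U$, $\delta_i$.

*Step $i$ $(i=0,\dots,I)$:* For each simplex $S$ produced by the preceding step, choose $s\in S$. For $i=0$, use $S=T$ and the given point. Choose a parallelotope $P$, symmetric about $0$, with $P\subset B_i(s)\subset6dP$. Cut $S$ along a grid of translates of $\rho P/8$. The pieces are the simplices of *level $i$*.

Such a parallelotope exists by John's theorem. Remark 1 shows how to compute one.

**PROPOSITION 7.** *(i) A simplex $S'$ of level $i$ satisfies $S'-S'\subset\rho B_i(y)$ for all $y\in S'$. In particular, $\operatorname{gap}(S')\le\delta_i$.*

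*(ii) Each step divides a simplex into at most $2^{C\omega(L)}$ pieces.*

*(iii) Each region $M_i(y)$ meets at most $2^{C_1\omega(L)}$ simplices of level $i$, where $C_1$ depends only on $k$.*

*Proof.* We prove (i) by induction, together with the inclusion $S\subset M_i(s)$ for each simplex $S$ cut in step $i$. For $i=0$ the inclusion holds because $B_0(s)=U$. For $i\ge1$, part (i) for level $i-1$ and (5) give

$$S-s\subset\rho B_{i-1}(s)\subset\rho2^HB_i(s)=\tfrac18B_i(s).$$

If $S'$ is a piece of $S$ and $y\in S'$, Proposition 4(ii) now gives

$$S'-S'\subset\tfrac\rho4P\subset\tfrac\rho4B_i(s)\subset\rho B_i(y).$$

This proves (i).

The simplex $S$ extends over at most $C2^H$ box widths in each direction. So each box contains at most $\tau=2^{C\omega_{k-2}(H)}$ of its pieces. Since $\omega_{k-2}(H)\le H\le4\omega(L)$, part (ii) follows.

Let $m_i$ be the largest number of simplices of level $i$ that meet a set $y+\rho B_i(y)$, $y\in\mathbb R^d$, and put $m_{-1}=1$. Since $B_i(y)\subset B_{i-1}(y)$ for $i\ge1$, such a set meets at most $m_{i-1}$ of the simplices $S$ cut in step $i$. For each of them, $M_i(y)$ meets $M_i(s)$, so $B_i(y)\subset96dP$. The set therefore meets at most $C$ boxes of the grid of $S$. Hence $m_i\le C\tau m_{i-1}$, and

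$$\log m_i\le C(L/H+2)\,\omega_{k-2}(H).$$

By (1), $b(L)/\omega(L)=(\omega(L)/L)^J$. Since $\omega(L)\le H\le2L$,

$$\frac LH\,\omega_{k-2}(H)=L\Big(\frac{b(H)}H\Big)^{1/J}\le2L\Big(\frac{b(L)}{\omega(L)}\Big)^{1/J}=2\omega(L).$$

Thus $m_i\le2^{C\omega(L)}$.

Finally, $M_i(y)$ is covered by $C\rho^{-d}$ sets $y'+\frac\rho4B_i(y)$ with $y'\in M_i(y)$. Each of them lies in $y'+\rho B_i(y')$. This proves (iii). □

### 3.5. THE RULE

Applied alone, the procedure could lose a factor $2^{C\omega}$ in the worst case. We therefore interrupt it shortly before the required accuracy, refine uniformly, and restart it on each small piece. Put

$$L=\lceil\log(24\sqrt k/\eta)\rceil,\qquad\Theta=2^{C_1\omega(L)},\qquad\Lambda=64d^2\Theta^{16}.$$

**Bisection Rule.**

*Phase 1.* Apply $\mathrm{Refine}(S^0,U_0,\Lambda\eta,L)$.

*Phase 2.* For each resulting simplex $S$, choose $s\in S$ and a symmetric parallelotope $P$ with $P\subset B(s,U_0,\Lambda\eta)\subset6dP$. Put $V_S=\Lambda^{-1/2}P/16$. In coordinates in which $V_S=[-8,8]^d$, apply Proposition 3 to $S$ with $D=24d^{3/2}\Lambda^{1/2}$.

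*Phase 3.* For each resulting simplex $T\subset S$, choose $s_T\in T$. Let $L_T\ge2$ be the least integer with $\Delta(s_T,h)\le2^{L_T}\eta$ for all $h\in V_S$. Apply $\mathrm{Refine}(T,V_S,\eta,L_T)$.

The diameter bound in Phase 2 follows from Proposition 7(i). In Phase 3 we have $T-T\subset V_S/8$, as required. All leaves have gap at most $\eta$, and the tree depends only on $G$ and $\varepsilon$.

**PROPOSITION 8.** *The final simplices of Phase 1 that meet a given region $M(y^0,U_0,\Lambda\eta)$ have altogether at most $C\Lambda^{d/2}$ leaves below them.*

*Proof.* Put $W=B(y^0,U_0,\Lambda\eta)$, and let $V$, $F_1$, $F_2$ be as in Proposition 5 with $\delta=\eta$. There are at most $\Theta$ simplices $S$ to consider. By Propositions 4(ii) and 7(i), and since $\rho\le1/32$, each satisfies

$$S\subset y^0+\tfrac14W,\qquad\kappa V\subset V_S\subset V\subset\tfrac14W.$$

Let $T\subset S$ be a piece from Phase 2. For every $y\in s_T+V$, inequality (6) gives $2^{L_T}\le4F_1(y)$. Also $2^{C_1\omega(L_T)}\le C2^{L_T/4}$. By Propositions 4(iii) and 7(iii), and by (5), the number of leaves below $T$ is at most

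$$C2^{L_T/4}\int_{s_T+V}\frac{dy}{|B(y,V_S,\eta)|}\le\frac C{|V|}\int_{s_T+V}F_1^{1/4}F_2\,dy.\tag{9}$$

Let $\chi$ be the sum of the indicator functions of the sets $s_T+V$, over all these $S$ and $T$. It is supported in $y^0+W/2$. We estimate its $L^4$ norm.

The regular pieces have disjoint interiors and volume at least $\kappa|V|$. If $y\in s_T+V$, then $T\subset y+2V$. So the regular pieces contribute at most $C$ to $\chi(y)$.

Let $\chi_S$ be the contribution of the irregular pieces of one $S$. Proposition 3 gives

$$\chi_S\le CD^{1/8},\qquad\int\chi_S\le CD^{d-7/8}|V|\le CD^{-7/8}|W|.$$

Hence $\|\chi_S\|_4\le CD^{-1/8}|W|^{1/4}\le C\Theta^{-1}|W|^{1/4}$. By the triangle inequality, $\|\chi\|_4\le C|W|^{1/4}$.

Now sum (9) over $T$. Since $(F_1^{1/4}F_2)^{4/3}\le F_1+F_2^2$, Hölder's inequality and Proposition 5 bound the sum by

$$\frac C{|V|}\,\|\chi\|_4\Big(\int_{y^0+W/2}(F_1+F_2^2)\Big)^{3/4}\le C\frac{|W|}{|V|}=C\Lambda^{d/2}.\qquad\square$$

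**THEOREM 1.** *Let $k\ge3$, $0<\varepsilon\le1/4$, and assume (A). With the above bisection rule, which is independent of $f$, the conical algorithm finds an $\varepsilon$-solution of (P), and*

$$\mathrm{ITER}(+\infty)\le C\varepsilon^{-(k-1)/2},\tag{10}$$

$$\mathrm{ITER}(\alpha)\le2^{C\omega_k(\log(1/\varepsilon))}\,\mathrm{OPT}(\alpha)\quad\text{for every }\alpha.\tag{11}$$

*Proof.* Apply Proposition 5 with $y^0\in S^0$, $W=U_0$, $\delta=\Lambda\eta$, and with $\Lambda'=64d^2+24\sqrt k/(\Lambda\eta)$ in place of $\Lambda$. Since $F_2\le F_2^2$, it gives

$$\int_{S^0+U_0/8}|B(y,U_0,\Lambda\eta)|^{-1}dy\le C(\Lambda')^{d/2}.$$

By Propositions 4(iii) and 8, the whole tree has at most $C(\Lambda\Lambda')^{d/2}\le C(\Lambda+1/\eta)^{d/2}$ leaves. Since $\omega(L)=o(L)$, we have $\Lambda\le C/\eta$. This proves (10).

For (11), fix a certificate with $\mathrm{OPT}(\alpha)$ members. Let $S$ be a simplex of level $i$ in Phase 1 with $\mu(S)<\alpha$. Let $x$ solve (2), let $s\in S$ lie on the ray through $c(x)$, and let $R$ be a member of the certificate containing $s$. We claim that

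$$\psi_R(s)\le\delta_i.\tag{12}$$

This is clear if $\operatorname{gap}(R)\le\eta$. Otherwise $\mu(R)\ge\alpha>f(x)$, so $x$ is infeasible in the problem defining $\mu(R)$. Then $\ell_R(c(x))<1\le\ell_S(c(x))$, and hence $\psi_R(s)<\psi_S(s)\le\delta_i$.

By (12) and Propositions 6 and 7(iii), each level of Phase 1 has at most $CL^k\Theta\,\mathrm{OPT}(\alpha)$ simplices with $\mu<\alpha$. There are at most $L+1$ levels.

Consider any divided node with $\mu<\alpha$. If it is not divided in step 0 of Phase 1, charge it to the simplex of highest level in Phase 1 that is one of its ancestors or the node itself. By Proposition 1(i), that simplex also has $\mu<\alpha$. By Propositions 7(ii) and 8, each simplex is charged at most $2^{C\omega(L)}$ times, and step 0 has at most $2^{C\omega(L)}$ nodes. Since $L\le2^{C\omega(L)}$ and $\omega(L)\le C\omega(\log(1/\varepsilon))$, (11) follows. □

**REMARK 1.** The tree is generated only where the algorithm needs it, and the rule uses $G$ only through values of $g$. Each value is obtained from the program

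$$1/g(y)=\max\{t:ty\le c(x),\ x\in X\},$$

which is Problem (15) of [17].

A parallelotope $P\subset B\subset6dP$ can be found as follows. Every body $B$ that occurs lies in $U_0$ and contains a ball of radius $\kappa\eta$. Start with orthogonal vectors $h^1,\dots,h^d$ of that length. Test the points $\sum t_ih^i$ with $t\in\frac1d\mathbb Z^d$ and $2\le\|t\|_\infty\le4$. If one lies in $B$, exchange it for an $h^i$ with largest $|t_i|$, and repeat. Each exchange at least doubles the determinant, so there are $O(\log(1/\varepsilon))$ exchanges.

At the end, $P=\{\sum t_ih^i:\|t\|_\infty\le1/d\}$ lies in $B$. If $B$ contained a point with $\|t\|_\infty=6$, rounding $t/2$ would give a test point in $B$. Hence $B\subset6dP$.

A node is the input of $O(\log(1/\varepsilon))$ steps, and $L_T$ is determined at the vertices of $V_S$. So the rule needs $O(\log^2(1/\varepsilon))$ values of $g$ per iteration.

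## 4. Lower bounds

### 4.1. THE COST OF SLICING

We now show that the losses in Propositions 2 and 7 are unavoidable. Let

$$\lambda(z)=\sum_{i=1}^k\frac{i-1}{k-1}\,z_i.$$

The *width* $\operatorname{wd}(S)$ is the length of the interval $\lambda(S)$.

**PROPOSITION 9.** *Let $\nu\ge C$, and consider a finite tree of radial subdivisions of $S^0$ whose leaves have width at most $1/\nu$.*

*(i) The sum of the widths of the inner nodes is at least $2^{\kappa\omega_k(\log\nu)}$.*

*(ii) If $k\ge4$, there are at least $\nu\,2^{\kappa\omega_{k-2}(\log\nu)}$ inner nodes.*

*Proof.* By pruning, we may assume that all inner nodes have width greater than $1/\nu$.

*A potential.* Let $h_1\le\dots\le h_k$ be the heights of the vertices of $S$, and put $w_i(S)=\nu(h_{i+1}-h_i)$. Given nonnegative nondecreasing functions $\phi_1,\dots,\phi_{k-1}$ on $[0,\nu]$, put $\phi_0=\phi_k=0$ and

$$\Phi(S)=\sum_{i=1}^{k-1}\phi_i(w_i(S)).$$

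The *loss* at an inner node $S$ is $\Phi(S)$ minus the sum of $\Phi$ over its children.

Let $S$ be divided at $s^*$. If all vertices with positive barycentric coordinate have the same height, each child has the same heights as $S$, and the loss is nonpositive.

Otherwise there are such vertices strictly below and strictly above $s^*$. Choose $i$ with $h_i\le\lambda(s^*)<h_{i+1}$, and put

$$u=\nu(\lambda(s^*)-h_i),\qquad v=\nu(h_{i+1}-\lambda(s^*)).$$

A child in which $s^*$ replaces a lower vertex keeps $w_j$ for $j>i$. It has $w_i=v$, and $w_{i-1}\ge u$ if $i>1$. A child in which $s^*$ replaces an upper vertex keeps $w_j$ for $j<i$. It has $w_i=u$, and $w_{i+1}\ge v$ if $i<k-1$. Hence the loss is at most

$$\phi_i(u+v)-\phi_i(u)-\phi_i(v)-\phi_{i-1}(u)-\phi_{i+1}(v).\tag{13}$$

*The weights.* Let $k'\in\{k,k-2\}$ with $k'\ge2$, and put $J'=J_{k'}$. For an integer $m\ge2$ put $p=1+1/m$ and

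$$r_{J'}=\begin{cases}1,&k'\text{ odd},\\ m,&k'\text{ even},\end{cases}\qquad1+r_{j-1}=(1+r_j)^m\quad(1\le j\le J').$$

Define $a_0,\dots,a_{k'}$ by

$$a_0=\nu^{-1/m},\qquad a_{j+1}=r_ja_j\quad(0\le j\le J'),\qquad a_{k'-j}=a_j.$$

These weights satisfy

$$\Big(1+\frac{a_{j-1}}{a_j}\Big)^{-m}+\Big(1+\frac{a_{j+1}}{a_j}\Big)^{-m}\le1\qquad(0<j<k').$$

Indeed, for $j\le J'$ the first term is at most $(1+1/r_{j-1})^{-1}=1-(1+r_j)^{-m}$. For even $k'$ and $j=J'+1$, the sum is $2(1+1/m)^{-m}\le1$. The remaining cases follow by symmetry. Hölder's inequality with exponents $p$ and $m+1$ now gives

$$a_j(u+v)^p\le(a_j+a_{j-1})u^p+(a_j+a_{j+1})v^p\qquad(0<j<k').\tag{14}$$

Note also that $a_0w^p\le w$ for $0\le w\le\nu$.

Take the largest $m$ with $km^{J'+1}\log(1+r_{J'})\le\log\nu$. Then $m$ has the order of $\big(\log\nu/b_{k'}(\log\nu)\big)^{1/(J'+1)}$. We have $\sum_j\log r_j\le(\log\nu)/m$, so all $a_j\le1$. Moreover,

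$$\log(1+r_0)=m^{J'}\log(1+r_{J'})\ge\kappa\,\omega_{k'}(\log\nu).\tag{15}$$

*Part (i).* Take $k'=k$ and $\phi_i(w)=a_iw^p$ for $0<i<k$. By (14), expression (13) is nonpositive for $1<i<k-1$. It is at most $a_0u^p\le u$ for $i=1$, and at most $v$ for $i=k-1$. So the loss at $S$ is at most $\nu\operatorname{wd}(S)$.

Let $\Sigma$ be the sum of the widths of the inner nodes. There are at most $\nu\Sigma$ inner nodes, hence at most $k\nu\Sigma$ leaves, and $\Phi\le k$ at each leaf. Therefore

$$\frac{r_0\nu}{k^2}\le a_1\Big(\frac\nu{k-1}\Big)^p\le\Phi(S^0)\le(k^2+1)\nu\Sigma.$$

For large $\nu$, (15) proves (i).

*Part (ii).* Take $k'=k-2$, $\phi_1(w)=\phi_{k-1}(w)=w$, and $\phi_i(w)=a_{i-1}w^p$ for $2\le i\le k-2$. Expression (13) is nonpositive for $i=1$ and $i=k-1$ by linearity. For the other $i$ it is nonpositive by (14), because $w\ge a_0w^p$.

Thus $\Phi(S^0)$ is at most $k$ times the number of leaves, and at most $k^2$ times the number of inner nodes. On the other hand, $\Phi(S^0)\ge\phi_2(\nu/(k-1))\ge r_0\nu/k^2$. Now (15) proves (ii). □

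### 4.2. TEST PROBLEMS

Let $q$ be a convex, $2\sqrt k$-Lipschitz function on $S^0$. Let $\psi\ge0$ be the difference between its linear interpolant at $e^1,\dots,e^k$ and $q$. Put $\sigma(z)=\sum_iz_i$ and

$$\gamma(z)=\sigma(z)\big(1-\kappa_0\psi(z/\sigma(z))\big)\quad(z\in\mathbb R^k_+\setminus\{0\}),\qquad\gamma(0)=0.$$

The function $\sigma(z)\psi(z/\sigma(z))$ is concave and $C$-Lipschitz. So for a small $\kappa_0\le1$, depending only on $k$, the function $\gamma$ is convex and strictly increasing in each coordinate, with $\gamma(e^i)=1$. The *test problem* of $q$ is given by

$$X=\{x\in\mathbb R^k_+:\gamma(x)\le1\},\qquad c(x)=x.$$

It satisfies (A), its gauge on $\mathbb R^k_+$ is $\gamma$, and $E_X=W_X=\{x\ge0:\gamma(x)=1\}$. The function $\psi_S$ is $\kappa_0$ times the interpolation error of $q$ on $S$.

We shall use positively homogeneous convex functions $f\ge\gamma$ with $f^*=1$.

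**PROPOSITION 10.** *For such a problem, suppose that $f(s)=\gamma(s)$ and $\psi_S(s)>\varepsilon$ at some $s\in S$. Then $\mu(S)<1/(1+\varepsilon)$, and the algorithm cannot stop while $S$ is contained in a member of its partition.*

*Proof.* The point $s/\ell_S(s)$ is feasible in (2), with value $g(s)/\ell_S(s)<1/(1+\varepsilon)$. If the algorithm stops with output $x$, every member of the partition has $\mu\ge f(x)\ge\gamma(x)\ge1/(1+\varepsilon)$. The assertion follows from Proposition 1(i). □

**THEOREM 2.** *Let $k\ge3$, let $\varepsilon>0$ be sufficiently small in terms of $k$, and put $L=\log(1/\varepsilon)$. The following bounds hold for problems that satisfy (A) and have convex $X$, linear $c$, convex $f$ and $E_X=W_X$.*

*(i) On some problem the conical algorithm generates at least $\kappa\varepsilon^{-(k-1)/2}$ cones, even if arbitrary conical partitions are allowed.*

*(ii) For every radial rule independent of $f$, there is a problem with*

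$$\mathrm{OPT}(f^*)\le2^k,\qquad\mathrm{ITER}(f^*)\ge2^{\kappa\omega_k(L)}.$$

*(iii) If $k\ge4$, there is a problem with $\mathrm{OPT}(f^*)\le C\varepsilon^{-1/2}$ on which every radial rule has*

$$\mathrm{ITER}(f^*)\ge\varepsilon^{-1/2}\,2^{\kappa\omega_{k-2}(L)}.$$

*(iv) For every radial rule whose tree does not depend on the problem, such as longest edge bisection, there is a problem with polyhedral $X$, $\mathrm{OPT}(f^*)\le2^k$ and $\mathrm{ITER}(f^*)\ge\kappa\varepsilon^{-(k-2)}$.*

*Proof.* (i) Take $q(s)=\|s\|^2$ and $f=\gamma$. Then $\operatorname{gap}(S)\ge\kappa_0(\operatorname{diam}S)^2/4$. By Proposition 10, all members of the final partition have diameter at most $C\sqrt\varepsilon$. Comparing volumes gives the bound.

For (ii) and (iii), take $q=\lambda^2$. If $\lambda(S)=[\lambda_-,\lambda_+]$, then

$$\psi_S\le\kappa_0(\lambda_+-\lambda)(\lambda-\lambda_-)\quad\text{on }S,\tag{16}$$

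because $\lambda^2+(\lambda_+-\lambda)(\lambda-\lambda_-)$ is an affine majorant of $q$ on $S$. Equality holds on an edge joining a lowest and a highest vertex.

Put $\nu=(\kappa_0/(6\varepsilon))^{1/2}$, and call a node *wide* if its width exceeds $1/\nu$. If $S$ is wide and $\theta$ lies in the middle half of $\lambda(S)$, then some $s\in S$ satisfies

$$\lambda(s)=\theta,\qquad\psi_S(s)\ge\tfrac3{16}\kappa_0\operatorname{wd}(S)^2>\varepsilon.\tag{17}$$

In particular, wide nodes are inner nodes. If there are finitely many, they and their children form a tree to which Proposition 9 applies. If there are infinitely many, both their number and the sum of their widths are infinite.

(ii) For $\theta\in[0,1]$ let

$$f_\theta(x)=\gamma(x)+|\lambda(x)-\theta\sigma(x)|.$$

Cut $S^0$ by the hyperplane $\lambda=\theta$. On each piece $S$, (16) gives $\psi_S\le|\lambda-\theta|$. Hence $\ell_S\le f_\theta$ on $K(S)$, and $\mu(S)\ge1=f^*$. So $\mathrm{OPT}(f^*)\le2^k$.

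The tree of the rule does not depend on $\theta$. By (17) and Proposition 10, $\mathrm{ITER}(f^*)$ is at least the number of wide nodes that have $\theta$ in the middle half of their range. The average of this number over $\theta\in[0,1]$ is half the sum of the widths of the wide nodes. Proposition 9(i) gives the assertion for some $\theta$.

(iii) Take $f=\gamma$. Every wide node must be divided, so Proposition 9(ii) gives the lower bound. For the certificate, intersect $S^0$ with layers of width $\sqrt\eta$ in the height $\lambda$. Each intersection has at most $k+2$ facets and can be triangulated with at most $C$ simplices. By (16), these have gap at most $\eta$.

(iv) Take $q(s)=|s_j-\theta|$ and $f=\gamma$, where $j\in\{1,\dots,k\}$ and $\theta\in[0,1]$. Cutting by $s_j=\theta$ gives at most $2^k$ simplices of gap zero.

Suppose a node has diameter greater than $C\varepsilon$, for a sufficiently large $C$. Some coordinate $s_j$ then ranges over an interval of length greater than $3\varepsilon/\kappa_0$. For $\theta$ in the middle half of this interval, the node has gap greater than $\varepsilon$. So, for uniformly random $j$ and $\theta$, it must be divided with probability at least $\kappa\varepsilon$. By comparison of volumes, the tree has at least $\kappa\varepsilon^{-d}$ such nodes. Averaging proves the assertion. □

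## 5. Concluding remarks

For fixed $k\ge3$, consider the supremum of $\mathrm{ITER}(\alpha)/\mathrm{OPT}(\alpha)$ over all problems satisfying (A) and all $\alpha$. By Theorems 1 and 2, the logarithm of the best value achievable by radial rules independent of $f$ has the exact order $\omega_k(\log(1/\varepsilon))$. Bisections attain this order together with the optimal worst case.

For rules that may use $f$, the bounds do not match. If $k\ge4$, the logarithm of the best ratio lies between constant multiples of $\omega_{k-2}$ and $\omega_k$, and we do not know its order.

**REMARK 2.** Two consequences are independent of optimization.

First, the count of leaves in the proof of (10) uses only that $g$ is convex and Lipschitz. A convex Lipschitz function on a simplex extends to such a function on $\mathbb R^d$. Hence, for $d\ge2$, every convex Lipschitz function on a $d$-simplex can be interpolated with uniform error $\varepsilon$ on $O(\varepsilon^{-d/2})$ simplices obtained by bisections. The partition need not be face to face.

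Second, for $k\ge4$, Propositions 2 and 9(ii) determine the least number of radial subdivisions that reduce $S^0$ to pieces of width at most $1/\nu$. For large $\nu$ it lies between $\nu2^{\kappa\omega_{k-2}(\log\nu)}$ and $\nu2^{C\omega_{k-2}(\log\nu)}$, although an unrestricted partition needs only $O(\nu)$ pieces.

**REMARK 3.** Theorem 1 concerns the weakly efficient set. To approach $E_X$, one may use the familiar device of replacing $c_i$ by $c_i+\zeta\sum_jc_j$ with $\zeta>0$. This preserves the convexity in (A), and every weakly efficient point of the new problem is efficient for the old one. For a linear problem, $E_X$ is the union of the optimal faces of finitely many strictly positive weighted sums, so the new weakly efficient set equals $E_X$ when $\zeta$ is small. The constants in Theorem 1 do not depend on $\zeta$, but the tolerance then refers to the modified objectives.
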